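# Extreme Quantile Estimation with Many Covariates under an Asymptotic Tail Single-index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The tail single-index model of Xu, Wang and Li (2022) requires all conditional quantiles above a fixed level to depend on one linear index. Its theory covers a fixed number of covariates satisfying a linearity condition. We study heavy-tailed responses for which the index structure holds only in the limit: an exceedance probability $q$ may depend on all $p$ covariates through a relative error of order $q^\nu$. The index need not be sparse. We assume density conditions on low-dimensional projections of the covariates and an evaluation point of bounded norm. The tail must have a second-order exponent $\rho$, have $s\ge2$ derivatives in the index, and not be constant in it. Using exceedances over several thresholds, we construct an extreme quantile estimator with the same Gaussian limit as its known-index counterpart. For bandwidths $h$ in a stated range, $p$ may be as large as $nh^{2+1/\nu}$, up to logarithmic factors. For $p\le n^{1-c}$ and tail probability $\alpha\le1/n$, the minimax error for the log quantile is, up to powers of $\log n$,
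$$\log(1/\alpha)\Big\{n^{-1/(2+1/s+1/\min(\rho,\nu))}+(p/n)^{s\nu/(2\nu+1)}\Big\}.$$
Thus the admissible dimension is sharp up to logarithms. It can exceed the number of tail observations used for extrapolation.

*Key words and phrases:* diverging dimension, extreme quantile, minimax rate, oracle property, single-index.

## 1. Introduction

Large insurance claims, floods and spikes in mortality depend on many covariates, but few such events are observed. An estimator of an extreme conditional quantile must therefore extrapolate in the response and reduce the dimension of the covariates.

Kernel methods (Daouia et al., 2013) impose little structure, but need a small dimension. Methods for high dimensions assume sparsity and a parametric form for the covariate effect (Sasaki et al., 2024; Tang et al., 2025; Chen and Zhou, 2026). Between these lie dimension-reduction methods. Gardes (2018) and Aghbalou et al. (2024) consider subspaces that are sufficient only in the limit of the tail. Yoshida (2022) obtains rates for a single-index extreme value index (EVI) in fixed dimension.

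The closest work is Xu, Wang and Li (2022), hereafter XWL. They assume
$$Q_\tau(Y|X)=G_\tau(X^T\beta_0),\qquad \tau\in(\tau_c,1),\tag{1.1}$$
for a fixed $\tau_c$. Their main result, Theorem 3, gives a Gaussian limit for an extreme quantile estimator with an estimated index. The argument rests on a $\sqrt n$-consistent index estimator at a central level. It needs (1.1) to hold exactly, $p$ to be fixed, and $E(X|X^T\beta_0)$ to be linear.

We remove these three requirements. First, the index structure need only emerge in the tail at a polynomial rate. Second, we obtain the known-index Gaussian limit for a dense index of growing dimension, without the linearity condition. Third, we prove a lower bound showing that no estimator can tolerate more covariates, apart from logarithmic factors. We use a different estimator and our own regularity conditions, which Remark 1 compares with those of XWL.

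The main difficulty is that no single threshold is satisfactory. Moderate thresholds leave enough observations to locate the index, but the model is inaccurate there. At thresholds where the model is accurate enough, there may be fewer exceedances than covariates. We use a moderate threshold to decide which observations are near the evaluation point. A ladder of higher thresholds then corrects the resulting bias, through finitely many scalar functionals of the index.

Several ingredients have precedents. Slab-shaped windows appear in Hristache et al. (2001). Instruments for polynomial measurement error appear in Hausman et al. (1991), and Sawaya et al. (2024) treat an estimated index as measurement error. Products of independent estimators are used for bias reduction by Zhou et al. (2021) and Chang and Kuchibhotla (2026). Our truncation of such products follows Smolyak (1963) and Robins et al. (2008). The lower bound uses tail perturbations as in Hall and Welsh (1984), and oscillations of the kind used in deconvolution (Fan, 1991).

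Section 2 gives the model and the estimator, Section 3 the results, and Section 4 a choice of tuning parameters. Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Notation and the asymptotic tail single-index model

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with $p\ge2$. The target is $Q=Q_{1-\alpha}(Y|X=x_0)$, where $\alpha\to0$. The law, $p$ and $x_0$ may vary with $n$. The integer $s\ge2$ and the constants $\rho,\nu,M>0$ and $C_0>1$ are fixed, and $\|x_0\|\le C_0$.

For a unit vector $\beta_0$, put $Z=X^T\beta_0$, $z_0=x_0^T\beta_0$ and
$$\mathcal Z=[-2M,2M]\cup[z_0-1/C_0,\,z_0+1/C_0].$$
We assume that there is a function $S(y|z)\in(0,1]$ such that
$$\left|\frac{P(Y>y|X=x)}{S(y|x^T\beta_0)}-1\right|\le C_0\,S(y|x^T\beta_0)^\nu,\qquad y\ge C_0,\ \ x^T\beta_0\in\mathcal Z.\tag{2.1}$$
No smoothness in $x$ is required of the departure.

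If (1.1) holds with locally bounded $G_\tau$, the left side of (2.1) vanishes for large $C_0$, so every $\nu$ is admissible. An example outside (1.1) is
$$Y=\mu(X)+\sigma(X^T\beta_0)\varepsilon,\qquad\varepsilon\sim t(3),\tag{2.2}$$
where $\varepsilon$ is independent of $X$, $\sigma$ is smooth and positive, and $\mu$ is any bounded function of all covariates. Here $S(y|z)\propto\sigma(z)^3y^{-3}$ and $\nu=1/3$.

The letters $c,C$ denote positive constants that may change between lines. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$. We write $U\prec V$ if $|U|\le(\log n)^{C}V$ w.o.p. For a family of variables, this is understood with uniform constants. The relation is preserved by finite sums, finite products and maxima over polynomially many terms.

### 2.2 Three-step estimation

Let $h$ be a bandwidth and $k$ an intermediate sequence. Define
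$$\eta=(p/n)^{\nu/(2\nu+1)},\quad h_*=\eta+n^{-1/(2s+1+s/\nu)},\quad b=(hh_*)^{1/2},\quad\lambda=(\log n)^{-3}.$$
Set aside a bounded number of folds, depending only on $s$, each of size $n_0=\lfloor n/\log n\rfloor$. The remaining $n\{1-o(1)\}$ observations form the main sample. The *$q$-threshold* of a set of observations is the smallest of $1,2,4,\dots$ that is exceeded by at most a fraction $q$ of its responses. Quantities that are undefined because of an empty set or a singular system are given arbitrary values.

**Step 1: a rough index.** Use the first fold. For orthonormal $a,v$ and $t,t'\in[-M,M]$, cut $[t,t+\lambda)$ into $J=\lceil\lambda/\eta\rceil$ equal bins. Each bin defines two cells, both with $a^TX$ in the bin. The upper cell has $v^TX-t'\in[\lambda,2\lambda)$, and the lower cell has $v^TX-t'\in[-2\lambda,-\lambda)$.

Take the $\eta^{1/\nu}$-threshold of the union of all cells. Let $\mathcal C(a,v,t,t')$ be the average over bins of the upper exceedance frequency minus the lower one. From now on, $a$ denotes a measurable minimizer of $\sup_{v,t,t'}|\mathcal C(a,v,t,t')|$.

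**Step 2: a ladder of corrections.** For $j=1,\dots,s-1$, put $q_j=b^{(j+1)/\nu}$. We first choose a location where the tail is not flat. For each $t\in\lambda\mathbb Z\cap[-M,M]$, take the two sets of second-fold observations with $a^TX-t$ in $[\lambda,2\lambda)$ and in $[-2\lambda,-\lambda)$. Compute the $q_j$-threshold of their union and the difference of their exceedance frequencies. Let $t_j$ maximize the absolute difference, and let $y_j$ be its threshold.

We define estimators $\hat\beta_1,\dots,\hat\beta_{s-1}$ recursively, and call them the rungs of a ladder. Given a center $x_c$ and independent copies $(\hat\beta^{(r)}_m)_m$ of the ladder, with $\hat\beta_0^{(r)}=0$, put
$$P_{l,j}(x)=\sum_{\substack{m_1,\dots,m_l\ge1\\ m_1+\dots+m_l\le j}}\ \prod_{r=1}^l(x-x_c)^T\big(\hat\beta^{(r)}_{m_r}-\hat\beta^{(r)}_{m_r-1}\big),\qquad1\le l\le j.\tag{2.3}$$
Only rungs up to $j-l+1$ appear. Copies share the first two folds and otherwise use disjoint folds.

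To compute $\hat\beta_j$, take a new fold and $x_c=t_ja$. Put $T_i=(a^TX_i-t_j)/b$ and
$$W_i=(1,T_i,\dots,T_i^j,X_i^\perp),$$
where $X_i^\perp$ is the component of $X_i$ in $a^\perp\cong\mathbb R^{p-1}$. For a variable $U$, let $\mathcal L(U)=(\mathcal L_1(U),\mathcal L_2(U))\in\mathbb R^{j+1}\times a^\perp$ be its least-squares coefficient on $W$ over the window $|T_i|\le1$. With $I_i=I(Y_i>y_j)$, solve
$$\mathcal L_1\Big(I/q_j-\hat m_0-\hat m_1bT-\sum_{l=2}^j\hat m_lP_{l,j}\Big)=0\tag{2.4}$$
for $\hat m_0,\dots,\hat m_j$, and set
$$\hat\beta_j=a+\hat m_1^{-1}\mathcal L_2\Big(I/q_j-\sum_{l=2}^j\hat m_lP_{l,j}\Big).\tag{2.5}$$
Only lower rungs enter these formulas. For $s=2$, this step is one linear regression in a window.

**Step 3: extrapolation.** Now take $x_c=x_0$ and $T_i=(X_i-x_0)^Ta/h$. Among the $N'$ second-fold observations with $|T_i|\le1$, let $u$ be the $\lceil N'k/n\rceil$th largest response. Let $K$ be a symmetric Lipschitz density on $\mathbb R$, supported in $[-1,1]$. On the main sample, let $w_i$ be $K(T_i)$ times a polynomial in $T_i$ of degree at most $s-1$, chosen so that
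$$\sum_iw_i=1,\qquad\sum_iw_iP_{l,s-1}(X_i)=0\quad(1\le l\le s-1).\tag{2.6}$$
Our estimators, of Hill and Weissman (1978) type, are
$$\hat S=\sum_iw_iI(Y_i>u),\qquad\hat\gamma=\hat S^{-1}\sum_{i:Y_i>u}w_i\log(Y_i/u),\qquad\hat Q=u(\hat S/\alpha)^{\hat\gamma}.$$
The oracle versions $\hat\gamma^\circ$ and $\hat Q^\circ$ use the same $u$ and the ordinary local polynomial weights $w_i^\circ$ of degree $s-1$ in the true index.

## 3. Theoretical properties

We use the following conditions.

**C1.** For all orthonormal $v,v'$, the pair $(v^TX,v'^TX)$ has a density that is at most $C_0e^{-\|\cdot\|/C_0}$ everywhere and at least $1/C_0$ on $[-2M,2M]^2$.

**C2.** Let $f_v$ be the density of $v^TX$ for a unit vector $v$. Then $f:=f_{\beta_0}(z_0)\ge1/C_0$, and $|f_v(t)-f|\le C_0(\|v-\beta_0\|+|t-z_0|)$ whenever the sum in parentheses is at most $1/C_0$.

**C3.** There is a function $\gamma\ge1/C_0$ on $\mathcal Z$ whose derivatives of orders $0,\dots,s$ are bounded by $C_0$. For $z\in\mathcal Z$, $y\ge C_0$, $t\ge1$ and $0\le l\le s$,
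$$|\partial_z^l\log S(y|z)|\le C_0\log y,\qquad\left|\log\frac{S(ty|z)}{S(y|z)}+\frac{\log t}{\gamma(z)}\right|\le C_0.$$
For $|z-z_0|\le1/C_0$, the last bound improves to $C_0S(y|z)^\rho$.

**C4.** For some unknown $z_1\in[-M,M]$, $|\partial_z\log S(y|z_1)|\ge1/C_0$ for all $y\ge C_0$.

Conditions C1 and C2 hold for centered Gaussian covariates whose covariance eigenvalues are bounded away from zero and infinity. For small $M$, C1 holds for every isotropic log-concave law (Lovász and Vempala, 2007). Condition C3 combines smoothness with a second-order condition. It covers Hall-type tails $c(z)y^{-1/\gamma(z)}\{1+d(z)y^{-\varrho(z)}\}$ with smooth coefficients and $c,\gamma,\varrho>0$. For these tails, C4 holds as soon as $c$ or $\gamma$ is not constant on $[-M,M]$.

The conditions are unchanged when $\beta_0$ changes sign, so we take $a^T\beta_0\ge0$.

**Proposition 3.1.** *Under (2.1), C1, C3 and C4, if $p\le n^{1-c}$, then $\|a-\beta_0\|\prec\eta$.*

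Put $\beta^*=\beta_0/(a^T\beta_0)=a+\Delta$, so that $\Delta\perp a$. Let $\sigma_j=(nb^{1+(j+1)/\nu})^{-1/2}$ for $j\ge0$. We call a random vector *of order $j$* if it equals $B+\xi$, where $\|B\|\prec b^{j+1}$ and $v^T\xi\prec\sigma_j$ uniformly over deterministic unit vectors $v$. The norm of $\xi$ may diverge.

**Proposition 3.2.** *Assume (2.1), C1, C3 and C4. Let $h_*(\log n)^A\le h\le n^{-c}$, with $A$ a sufficiently large constant. Then, conditionally on the first two folds and on an event of overwhelming probability, $\hat\beta_j-\beta^*$ is of order $j$ for $1\le j\le s-1$.*

Let $K^*$ be $K$ times the polynomial of degree at most $s-1$ for which $\int K^*(t)t^ldt=I(l=0)$ for $0\le l<s$. Write
$$\gamma_0=\gamma(z_0),\quad\bar\rho=\min(\rho,\nu),\quad q=k/n,\quad\ell=\log(n/k),\quad L=\log\{k/(n\alpha)\},$$
$$r_n=\Big\{\frac{\int (K^{*})^2}{khf}\Big\}^{1/2},\qquad B_n=h^s\ell^{s-1}(1+\ell/L)+q^{\bar\rho}.$$

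**Theorem 1.** *Assume (2.1) and C1–C4. There is a constant $A$ with the following property. Suppose that*
$$h_*(\log n)^A\le h\le n^{-c},\qquad k/n\to0,\qquad kh/\log n\to\infty,\qquad k/(n\alpha)\to\infty.$$
*Then there are $N_n,N_n'\xrightarrow{d}N(0,1)$ such that*
$$\hat\gamma-\gamma_0=\gamma_0r_nN_n+O_P(h^s\ell^{s-1}+q^{\bar\rho}),\qquad L^{-1}\log(\hat Q/Q)=\gamma_0r_nN_n'+O_P(B_n).$$
*Moreover, $L^{-1}\log(\hat Q/\hat Q^\circ)=o_P(r_n+B_n)$. If also $B_n=o(r_n)$, then*
$$\frac{\log(\hat Q/Q)}{L\,\hat\gamma\,(\sum_iw_i^2/\hat S)^{1/2}}\xrightarrow{d}N(0,1).$$

**Remark 1.** For $s=2$ we have $K^*=K$. The rate and the variance $\gamma_0^2\int K^2/f$ are then those of Theorem 3 of XWL. If $Lr_n\to0$ and $B_n=O(r_n)$, the logarithm can be replaced by $\hat Q/Q-1$, as in their statement. When the bias is of the same order as the noise, $\hat Q$ inherits any limit of $\hat Q^\circ$.

Up to logarithms, the lower bound on $h$ says that
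$$p\le nh^{2+1/\nu}\qquad\text{and}\qquad nh^{2s+1+s/\nu}\ge1.$$
Under (1.1), we may take $\nu$ large. For $s=2$, it then suffices that $h\ge n^{-1/5+\epsilon}$ and $p\le n^{1-\epsilon}h^2$ for some $\epsilon>0$. XWL do not impose this lower bound on $h$ or condition C1, and they state their second-order condition pointwise. Their assumptions therefore do not imply ours.

For the next result, let $\mathcal P_n$ be the class of laws satisfying (2.1) and C1–C4 at a given $x_0$. Let $\mathcal R_n$ be the infimum of all $t$ for which some estimator $\tilde Q$ satisfies
$$\sup_{P\in\mathcal P_n}P\{|\log(\tilde Q/Q)|>t\}\le1/4.$$
Put $h_n=n^{-1/(2s+1+s/\bar\rho)}$.

**Theorem 2.** *Let $C_0$ be sufficiently large in terms of $s,\rho,\nu,M$. Suppose that $2\le p\le n^{1-c}$ and $\alpha\le1/n$. Then, for a constant $C$ and all large $n$,*
$$(\log n)^{-C}\le\frac{\mathcal R_n}{\log(1/\alpha)\,\{h_n^s+(p/n)^{s\nu/(2\nu+1)}\}}\le(\log n)^C.$$
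*If $\beta_0$ is revealed to the estimator, the same bounds hold with $h_n^s$ alone in the braces. The lower bounds hold already for standard Gaussian covariates.*

**Remark 2.** Up to logarithms, the known-index rate is therefore attainable if and only if
$$p\le p^*:=nh_n^{2+1/\nu}.$$
Theorem 1 reaches this dimension. For the class containing (2.2), with $s=2$ and $\bar\rho=\nu=1/3$, the rate is $n^{-2/11}$ and $p^*=n^{6/11}$. The matching $k$ is about $n^{5/11}$, so there can be far more covariates than tail observations. Requiring the index error $\eta$ itself to be below the rate $n^{-2/11}$ would allow only $p\le n^{1/11}$.

## 4. Tuning parameters selection

For $p\le n^{1-c}$ and $\alpha\le1/n$, take
$$h=(h_n+\eta)(\log n)^A,\qquad k=\lceil(h\log n)^{-2s-1}\rceil.\tag{4.1}$$
The conditions of Theorem 1 hold, because $h_n+\eta\ge h_*$. Also $r_n\asymp h^s(\log n)^{s+1/2}$. Since $h\ge h_n$, we have $q^{\bar\rho}=O(h^s)$, and so $B_n=O\{h^s(\log n)^s\}=o(r_n)$.

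Thus one choice gives both the upper bound in Theorem 2 and the asymptotically valid interval
$$\hat Q\exp\Big\{\pm\Phi^{-1}(1-\epsilon/2)\,L\hat\gamma\Big(\sum_iw_i^2/\hat S\Big)^{1/2}\Big\}$$
of level $1-\epsilon$.

## 5. Discussion

Known-index inference for extreme quantiles needs neither an exact index structure nor an index estimate as accurate as the final answer. It suffices to locate the index to within the bandwidth, and Theorem 2 shows that the resulting limit on $p$ cannot be relaxed beyond logarithms.

The results have limitations. The logarithmic factors are not optimized, and the evaluation point has bounded norm. The tuning requires $M$, $s$ and lower bounds for $\nu$ and $\rho$. Step 1 is a combinatorial search, for which we claim no polynomial-time algorithm. Any first-fold estimator satisfying Proposition 3.1 can replace it. We have not studied finite-sample performance.

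## Supplementary Material

### S1. Two preliminary lemmas

By C1, $v^TX\prec\|v\|$ whenever $v$ is independent of $X$. By C3, $S(y|z)\asymp y^{-1/\gamma(z)}$ uniformly for $y\ge C_0$ and $z\in\mathcal Z$.

**Lemma 1.** *Let $1/n\le q'\le n^{-c}$ and $z\in[-M,M]$. Condition on the covariates, and let $\mathcal J$ be a set of observations with $|Z_i-z|\le4\lambda$. With probability at least $1-2e^{-c|\mathcal J|q'}$, its $q'$-threshold lies among a bounded number of powers of two, determined by $z$ and $q'$, all with $S(y|z)\asymp q'$. For each such $y$, for $|z'-z|\le4\lambda$, $l\le s$ and $i\in\mathcal J$,*
$$S(y|z')\asymp q',\qquad|\partial_z^lS(y|z')|\le Cq'(\log n)^l,\qquad P(Y_i>y|X_i)=S(y|Z_i)+O(q'^{\,1+\nu}).$$
*If also $|z'-z_1|\le4\lambda$, then $|\partial_zS(y|z')|\ge cq'$.*

*Proof.* If $S(y|z)\asymp q'$, then $\log y=O(\log n)$. The displayed bounds follow from C3, (2.1) and $\lambda\log n\to0$. The last assertion follows from C4 and the bound on $\partial_z^2\log S$.

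Choose powers of two $y^-<y^+$ with $S(y^\pm|z)\asymp q'$, such that all exceedance probabilities in $\mathcal J$ are at least $2q'$ at $y^-$ and at most $q'/2$ at $y^+$. Chernoff's inequality places the threshold in $(y^-,y^+]$ with the stated probability. ∎

Under the bandwidth condition of Proposition 3.2, put $\theta=b^{-1/(2\nu)}\ge1$. Since $b\ge h_*$,
$$\sigma_j=\sigma_0\theta^j,\qquad\sqrt p\,\sigma_0\le1,\qquad\sigma_j\le b^{j+1}\ \ (j\le s-1),\qquad p\le nb^2.\tag{S.1}$$

Consider a sample of size $N\in[n_0,n]$ independent of $a$, a center with $\|x_c\|\le C$, and a width $g\in\{b,h\}$. Its window is $\{i:|(X_i-x_c)^Ta|\le g\}$. Write $\langle U\rangle=(Ng)^{-1}\sum_{\rm window}U_i$.

**Lemma 2.** *W.o.p., $\langle1\rangle+\sup_{\|v\|=1}\langle\{v^T(X-x_c)\}^2\rangle\le C$. For the windows in Step 2, $\Gamma=\langle WW^T\rangle$ has eigenvalues in $[c,C]$ w.o.p. Moreover, $\max_i|v^T\Gamma^{-1}W_i|\prec1$ uniformly over deterministic unit vectors $v$, the maximum being over the window.*

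*Proof.* The upper bound in C1 bounds the expectations of these matrices. For the lower bound, write a linear form in $W$ as $\pi(T)+\kappa v^TX$, with $\pi$ a polynomial and $v\perp a$ a unit vector. By C1, its expected squared window average is at least
$$C_0^{-1}\int_{-1}^1\int_{-M}^M\{\pi(t)+\kappa x\}^2dx\,dt.$$
This is at least $c$ times the squared norm of the coefficients.

We have $\max_i\|X_i\|\le\sqrt p(\log n)^2$ w.o.p. Truncating at this level changes the expectations by less than any power of $1/n$.

We now use the matrix Chernoff inequality (Tropp, 2012). Suppose that independent nonnegative definite $d\times d$ matrices have norms at most $R$, and that their expected sum has spectrum in $[\mu_-,\mu_+]$. Then the largest eigenvalue of the sum exceeds $2\mu_+$ with probability at most $de^{-\mu_+/(3R)}$. The smallest is below $\mu_-/2$ with probability at most $de^{-\mu_-/(8R)}$. Here the relevant ratios $\mu_\pm/R$ are at least $cNg/\{p(\log n)^4\}\ge n^c$, by (S.1). This proves the eigenvalue bounds.

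The same bounds hold for the matrix $\Gamma_{-i}$ that omits observation $i$. The Sherman–Morrison formula gives $|v^T\Gamma^{-1}W_i|\le|v^T\Gamma_{-i}^{-1}W_i|$. The right side is $\prec1$, because $\Gamma_{-i}$ is independent of $X_i$. ∎

### S2. Proof of Proposition 3.1

Put $q'=\eta^{1/\nu}$, so that $p/n=q'\eta^2$.

Each cell is an intersection of four half-spaces and has probability at least $c\eta\lambda$. By the Vapnik–Chervonenkis inequality, the empirical probabilities of all such sets are within $\sqrt{p/n_0}\log n=o(\eta\lambda)$ of the true ones w.o.p. Hence every cell contains at least $cn_0\eta\lambda$ points.

Condition on such covariates. The assignment of points to cells is determined by the signs of $O(nJ)$ affine functions of the $2p+2$ coordinates of $(a,v,t,t')$. There are therefore at most $\exp(Cp\log n)$ assignments. Call an assignment *local* if all its points have $|Z_i-z|\le4\lambda$ for some $z\in[-M,M]$.

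Lemma 1 applies simultaneously to all local assignments w.o.p., because $n_0\lambda^2q'\ge pn^c$. For a fixed assignment and threshold, $\mathcal C$ is a weighted sum of independent indicators. The largest absolute weight and the sum of the squared weights are both $O\{1/(n_0\lambda^2)\}$. Bernstein's inequality and a union bound show that, simultaneously for all local assignments and their possible thresholds, the deviation of $\mathcal C$ from its conditional mean is
$$\prec\sqrt{q'p/n}+p/n\le2q'\eta.\tag{S.2}$$

For the candidate $\beta_0$, every assignment is local. Within a bin, the values $Z_i$ differ by at most $\eta$. By Lemma 1, the conditional mean of $\mathcal C$ is $O(q'\eta\log n)$. Hence the minimum of the criterion is $\prec q'\eta$.

For the minimizer $a$, write $\beta_0=a\cos\vartheta+v\sin\vartheta$, with $v\perp a$ a unit vector and $\vartheta\in[0,\pi/2]$. Take $(t,t')=z_1(\cos\vartheta,\sin\vartheta)$. Then all cells lie in a rectangle on which $|Z-z_1|\le3\lambda$, so the assignment is local.

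On this range, $\partial_zS$ has constant sign and absolute value between $cq'$ and $Cq'\log n$. An upper and a lower point of one bin differ by at least $2\lambda$ in $v^TX$ and by at most $\eta$ in $a^TX$. The conditional mean of $\mathcal C$ therefore has absolute value at least
$$cq'\lambda\sin\vartheta-Cq'\eta\log n.$$
Together with (S.2), this gives $\sin\vartheta\prec\eta$. ∎

### S3. Proof of Proposition 3.2

Condition on the first fold, on the event of Proposition 3.1.

**The locations.** On the second fold, w.o.p., $\max_i|Z_i-a^TX_i|\le\lambda/4$ and each set in Step 2 has at least $cn_0\lambda$ points. Also $nq_j\ge n^c$, by (S.1).

Let $y(t)$ be the threshold at $t$. By Lemma 1, Taylor's formula and Bernstein's inequality, the difference of frequencies equals
$$\kappa_t\lambda\,\partial_zS\{y(t)|t\}+o(\lambda q_j),\qquad\kappa_t\in[1,5],$$
uniformly in $t$, w.o.p. Indeed, the Taylor error is $O\{q_j\lambda^2(\log n)^2\}$, and the other errors are $O(n^{-c}q_j)$. Comparing $t_j$ with the grid point nearest to $z_1$ gives
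$$S(y_j|t_j)\asymp q_j,\qquad|\partial_zS(y_j|t_j)|\ge cq_j.\tag{S.3}$$

From now on we also condition on the second fold, on this event. For a window as in Lemma 2, put $D_i=(X_i-x_c)^T\beta^*$ and $T_i=(X_i-x_c)^Ta/g$. Then $D_i-gT_i=(X_i-x_c)^T\Delta\prec\eta$. Since $g/\eta\ge(\log n)^{A/2}$, for large $A$ we have
$$\max_i|D_i/g-T_i|\le1/\log n\quad\text{w.o.p.}\tag{S.4}$$
The logarithmic exponents hidden in $\prec$ below do not depend on $A$.

**Lemma 3.** *Let $1\le l\le j\le s-1$. Suppose that each rung $m$ appearing in $P_{l,j}$ has an error of order $m$, and that the ladders are independent of the window's sample. Then, on the window, $P_{l,j}-D^l=U+U'$, where $\max_i|U_i|\prec b^2g^{j-1}$. Moreover, $\langle\omega U'\rangle\prec\sigma_j$ for all weights $\omega_i$ that depend only on the covariates of that sample and satisfy $\max_i|\omega_i|\prec1$.*

*Proof.* Write $\hat\beta_m^{(r)}=\beta^*+B_m^{(r)}+\xi_m^{(r)}$, with $B_0^{(r)}=-\beta^*$ and $\xi_0^{(r)}=0$. Each factor in (2.3) is $d_m^{(r)}+e_m^{(r)}$, where
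$$d_m^{(r)}=(X-x_c)^T(B_m^{(r)}-B_{m-1}^{(r)}),\qquad e_m^{(r)}=(X-x_c)^T(\xi_m^{(r)}-\xi_{m-1}^{(r)}).$$
Uniformly over the window, independence and (S.1) give
$$d_1^{(r)}\prec g,\qquad d_m^{(r)}\prec b^m\ \ (m\ge2),\qquad e_m^{(r)}\prec\sqrt p\,\sigma_m\le\theta^m.$$
In particular, both $d_m^{(r)}$ and $e_m^{(r)}$ are $\prec\theta^m$.

Let $m^*=j-l+1$, and define a last term $d^{(r)}_{m^*+1}=-(X-x_c)^TB^{(r)}_{m^*}\prec b^{m^*+1}$. Then $D=\sum_{m\le m^*+1}d_m^{(r)}$ for every $r$. Multiply these $l$ identities. The terms with $\sum_rm_r\le j$ are exactly the products in (2.3) that contain only $d$ factors. Every other term has $\sum_rm_r\ge j+1>l$. It therefore has some $m_r\ge2$, and is $\prec b^2g^{j-1}$. Let $U$ be minus the sum of these other terms.

Then $U'$ is a finite sum of products with $\sum_rm_r\le j$, each containing some factor $e^{(r)}_{m_r}$. For one such product, let $\Pi$ be the product of the remaining factors. Then
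$$\langle\omega\,e^{(r)}_{m_r}\Pi\rangle=(\xi_{m_r}^{(r)}-\xi_{m_r-1}^{(r)})^TV,\qquad V=\langle\omega\,\Pi\,(X-x_c)\rangle.$$
The vector $V$ is independent of ladder $r$. By Lemma 2 and the Cauchy–Schwarz inequality, $\|V\|\prec\theta^{\,j-m_r}$. The expression is thus $\prec\sigma_{m_r}\theta^{\,j-m_r}=\sigma_j$. ∎

**The induction.** Suppose that the claim holds below rung $j$, and work in the window for $\hat\beta_j$. We have $Z_i=(a^T\beta_0)(t_j+D_i)$. By Taylor's formula, (2.1) and (S.3),
$$E(I_i|X_i)/q_j-\sum_{l=0}^jm_lD_i^l\prec b^{j+1},$$
with deterministic coefficients satisfying $|m_l|\prec1$ and $|m_1|\ge c$. Here we used $q_j^\nu=b^{j+1}$.

Lemma 2 gives $\|\mathcal L(U)\|\le C\max_i|U_i|$ for every variable $U$, w.o.p. Also $v^T\mathcal L(U)=\langle\omega U\rangle$, where $\omega_i=v^T\Gamma^{-1}W_i\prec1$. By Lemma 3, $\mathcal L(P_{l,j}-D^l)$ is therefore of order $j$ for $2\le l\le j$. Bernstein's inequality, conditional on the covariates, gives
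$$v^T\mathcal L\{I-E(I|X)\}/q_j\prec\sigma_j+\sigma_j^2\le2\sigma_j.$$
It follows that $\mathcal L(R)$ is of order $j$, where
$$R=I/q_j-m_0-m_1D-\sum_{l=2}^jm_lP_{l,j}.$$

Let $\mathbf e_0,\dots,\mathbf e_j$ be the coordinate vectors of $\mathbb R^{j+1}$. Since $D=bT+X^T\Delta$, we have $\mathcal L(D)=(b\mathbf e_1,\Delta)$. Equation (2.4) becomes
$$\mathcal L_1(R)=(\hat m_0-m_0)\mathbf e_0+(\hat m_1-m_1)b\,\mathbf e_1+\sum_{l=2}^j(\hat m_l-m_l)\mathcal L_1(P_{l,j}).$$
A vector of order $j$ and bounded dimension has norm $\prec b^{j+1}$, by (S.1). Together with (S.4) and $l\le j$, this shows that $b^{-l}\mathcal L_1(P_{l,j})=\mathbf e_l+o(1)$ w.o.p. The system is therefore invertible, and
$$\hat m_l-m_l\prec b^{j+1-l}\qquad(0\le l\le j).$$
In particular, $|\hat m_1|\ge c$ w.o.p. By (2.5),
$$\hat m_1(\hat\beta_j-\beta^*)=\mathcal L_2(R)-(\hat m_1-m_1)\Delta-\sum_{l=2}^j(\hat m_l-m_l)\{\mathcal L_2(D^l)+\mathcal L_2(P_{l,j}-D^l)\}.$$
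We have $\|\Delta\|\prec b$ and $\|\mathcal L_2(D^l)\|\prec b^l$. Multiplication by a random scalar that is $\prec1$ preserves order $j$. Every term on the right is thus of order $j$. For $j=1$, the sums are empty and no induction hypothesis is used. ∎

### S4. Proof of Theorem 1

**The threshold.** By C3, there is a sequence $u_0\to\infty$ with $S(u_0|z_0)/q\to1$. W.o.p., the second-fold points with $|T_i|\le1$ have $|Z_i-z_0|\le2h$. For fixed $t>0$, their exceedance probabilities at $tu_0$ are $qt^{-1/\gamma_0}\{1+o(1)\}$, because $h\log n\to0$.

By C2, $N'q\asymp kh/\log n\to\infty$ in probability. Chebyshev's inequality gives $u/u_0\to1$ in probability. Conditioning on the first two folds, we may treat $u$ as deterministic, with $S(u|z_0)\sim q$ and $\log u=O(\ell)$.

**The weights.** Work in the main-sample window, and put $G_i=Z_i-z_0=(a^T\beta_0)D_i$. As in (S.4), $\max_i|G_i/h-T_i|\to0$ w.o.p. By C2 and Chebyshev's inequality,
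$$\langle K(T)T^m\rangle=f\int K(t)t^mdt+o_P(1).$$
Lemma 3, with $g=h$ and $j=s-1$, gives
$$\langle K(T)T^m(P_{l,s-1}-D^l)\rangle\prec b^2h^{s-2}.$$
Since $(b/h)^2\le(\log n)^{-A}$, the left side is $o_P(h^s)$ for large $A$.

After the $l$th equation in (2.6) is divided by $h^l$, the matrix of that system is therefore asymptotically proportional to the positive definite moment matrix of $K$. Consequently,
$$\max_i|nhf\,w_i-K^*(G_i/h)|=o_P(1),\qquad\sum_iw_iG_i^l=I(l=0)+o_P(h^s)\quad(0\le l<s).\tag{S.5}$$
The oracle weights also satisfy (S.5), with no error in the second relation, and the case $l=0$ is exact for both.

With probability tending to one, both sets of weights vanish outside the $O_P(nh)$ points with $|G_i|\le2h$. Hence
$$\sum_i|w_i|=O_P(1),\qquad\sum_iw_i^2=qr_n^2\{1+o_P(1)\},$$
$$\sum_i|w_i-w_i^\circ|=o_P(1),\qquad\sum_i(w_i-w_i^\circ)^2=o_P(qr_n^2).$$
Suppose that the derivatives of $F$ of orders $1,\dots,s$ are bounded by $R$ on $[z_0-2h,z_0+2h]$. Taylor's formula and (S.5) then give
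$$\sum_iw_iF(Z_i)=F(z_0)+O_P(Rh^s),\qquad\sum_i(w_i-w_i^\circ)F(Z_i)=o_P(Rh^s).\tag{S.6}$$

**The EVI.** If $|G_i|\le2h$, then (2.1) and C3 give, uniformly in $t\ge1$,
$$P(Y_i>tu|X_i)=S(u|Z_i)\,t^{-1/\gamma(Z_i)}\{1+O(q^{\bar\rho})\}.\tag{S.7}$$
Let $\zeta_i=\log(Y_i/u)-\gamma_0$ if $Y_i>u$, and $\zeta_i=0$ otherwise. Integrating (S.7) yields
$$E(\zeta_i|X_i)=S(u|Z_i)\{\gamma(Z_i)-\gamma_0\}+O(q^{1+\bar\rho}),$$
$$\operatorname{Var}(\zeta_i|X_i)=q\gamma_0^2\{1+o(1)\},\qquad E(|\zeta_i|^3|X_i)=O(q).$$

The weights do not depend on the main-sample responses. Conditionally on all other data, Lyapunov's ratio for $\sum_iw_i\zeta_i$ is $O_P\{(kh)^{-1/2}\}$. Its centered version, divided by $q\gamma_0r_n$, is therefore asymptotically standard normal.

Apply (S.6) to $F(z)=S(u|z)\{\gamma(z)-\gamma_0\}/q$, for which $R=C\ell^{s-1}$. The conditional mean of $q^{-1}\sum_iw_i\zeta_i$ is then $O_P(h^s\ell^{s-1}+q^{\bar\rho})$. Applying (S.6) to $F(z)=S(u|z)/q$, with $R=C\ell^s$, and using Chebyshev's inequality gives
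$$\hat S/S(u|z_0)-1=O_P(r_n+h^s\ell^s+q^{\bar\rho})=o_P(1).\tag{S.8}$$
Since $\hat\gamma-\gamma_0=\sum_iw_i\zeta_i/\hat S$, the first expansion follows.

**The quantile.** Relation (S.7) also holds at $x_0$. Because $q/\alpha\to\infty$, it gives
$$\log Q=\log u+\gamma_0\log\{S(u|z_0)/\alpha\}+O(q^{\bar\rho}).$$
Hence
$$\log(\hat Q/Q)=(\hat\gamma-\gamma_0)\log(\hat S/\alpha)+\gamma_0\log\{\hat S/S(u|z_0)\}+O(q^{\bar\rho}).$$
Now $\log(\hat S/\alpha)=L+o_P(1)$ and $L\to\infty$. With (S.8), this proves the second expansion. The studentized limit follows because $\sum_iw_i^2/\hat S=r_n^2\{1+o_P(1)\}$.

Finally, repeat the mean and variance bounds with $w_i-w_i^\circ$ in place of $w_i$. This gives
$$\hat\gamma-\hat\gamma^\circ=o_P(r_n+h^s\ell^{s-1}+q^{\bar\rho}),\qquad\hat S/\hat S^\circ-1=o_P(r_n+h^s\ell^s+q^{\bar\rho}),$$
where $\hat S^\circ$ is the oracle version of $\hat S$. The oracle statement follows. ∎

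### S5. Proof of Theorem 2

**Upper bounds.** Theorem 1 holds along every sequence of laws in $\mathcal P_n$, and hence uniformly over the class. The choice (4.1) gives the upper bound, since $L\le\log(1/\alpha)$. If $\beta_0$ is known, Section S4 applies with $a=\beta_0$ and $P_{l,s-1}=D^l$. It then needs no condition on $p$, and we drop $\eta$ from (4.1).

**A family of laws.** Let $X\sim N(0,I_p)$. Choose coordinates so that $x_0$ lies on the last axis. All indices below are orthogonal to that axis, so $z_0=0$. Conditions C1 and C2 hold for large $C_0$.

Let $\phi(z)=(4+\sin z)/8$. Let $\psi$ be smooth, with bounded derivatives, $|\psi|\le1$ and $\psi'(0)=0$. For a scale $g\to0$, put $\delta=g^s/\log n$. Given $u\le n^{1-c}$, and writing $z=x^T\beta_0$, consider
$$P(Y>y|X=x)=\frac{\phi(z)}y\max(1,y/u)^{-\delta\psi(z/g)},\qquad y\ge1.\tag{S.9}$$
The remaining mass is uniform on $(0,1)$. Here $1/\gamma(z)=1+\delta\psi(z/g)$. We verify membership in $\mathcal P_n$ in two cases, using the inequality $\log t\le t^\kappa/\kappa$.

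If $u=\delta^{-1/\nu}$, take $S(y|z)=\phi(z)y^{-1}(y/u)^{-\delta\psi(z/g)}$. This is an exact Pareto tail. It agrees with (S.9) for $y\ge u$. For $y<u$, both are of order $1/y$, and their logarithms differ by at most $\delta\log(u/y)\le y^{-\nu}/\nu$. Thus (2.1) holds.

If $u=\delta^{-1/\rho}$, take $S$ equal to (S.9). Then (2.1) is exact. The second-order error in C3 vanishes for $y\ge u$, and is at most $\delta\log(u/y)\le y^{-\rho}/\rho$ otherwise.

In both cases, the derivative bounds in C3 follow from $\delta g^{-s}\log u\le1$. Condition C4 holds at $z_1=0$, where $\partial_z\log S=1/4$.

For $\alpha\le1/n$,
$$\log Q=\log u+\frac{\log\{\phi(0)/(u\alpha)\}}{1+\delta\psi(0)}.$$
Two such laws whose values of $\psi(0)$ differ by at least one therefore have log quantiles at least $c\delta\log(1/\alpha)$ apart. Suppose that the two sample distributions, or mixtures of such distributions, have total variation distance tending to zero. The usual testing argument then gives $\mathcal R_n\ge c\delta\log(1/\alpha)$.

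**The first term.** Fix $\beta_0=(1,0,\dots,0)^T$, $g=h_n$ and $u=\delta^{-1/\bar\rho}$, which is at most $n^{1-c}$. Compare $\psi=0$ with a compactly supported $\psi$ having $\psi(0)=1$. The $\chi^2$ divergence for one observation is at most $Cg\delta^2/u=o(1/n)$. The sample laws thus merge in total variation. This proves the lower bound involving $h_n^s$, even when $\beta_0$ is known.

**The second term.** We may assume that $\eta\ge h_n$, so that $d=p-2\ge n^c$. Put
$$\varsigma=\eta/\log n,\qquad g=\varsigma/\log n,\qquad u=\delta^{-1/\nu},\qquad y_*=\eta^{-1/\nu}.$$
Then $ey_*\le u\le n^{1-c}$ for large $n$. For $\epsilon\in\{-1,1\}^d$, let
$$\beta_\epsilon=\big(\sqrt{1-\varsigma^2},\ \varsigma\epsilon/\sqrt d,\ 0\big).$$

Define $P_{\pm,\epsilon}$ by (S.9), with $z=x^T\beta_\epsilon$ and $\psi=\pm\cos$, but with $\phi(z)$ replaced by
$$\phi(x_1)+\{\phi(z)-\phi(x_1)\}\tau(y),\qquad\tau(y)=\min\{1,\max(0,\log(y/y_*))\}.$$
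This is a valid law. Indeed, $|\tau-y\tau'|\le1$, $\phi\ge3/8$ and $|\phi(z)-\phi(x_1)|\le1/4$, so its density is positive.

Where $|z-x_1|\le\eta$, the replacement changes the survival function only for $y\le ey_*$. The relative change is $O(\eta)=O(y^{-\nu})$, so (2.1) still holds. Where $|z-x_1|>\eta$, using (S.9) itself gives a law in $\mathcal P_n$. This set has probability at most $2e^{-(\log n)^2/4}$, so the modification changes the sample law by $o(1)$ in total variation. It therefore suffices to compare the mixtures
$$\mathbb P_\pm=2^{-d}\sum_\epsilon P_{\pm,\epsilon}^{\otimes n}.$$

Let $P_\circ$ be the law with conditional survival function $\phi(x_1)/y$ for $y\ge1$ and the remaining mass uniform on $(0,1)$. It agrees with $P_{\pm,\epsilon}$ below $y_*$. Direct integration above $y_*$ gives
$$\chi^2(P_{\pm,\epsilon},P_\circ)\le C\,\frac{E(X^T\beta_\epsilon-X_1)^2+\delta^2}{y_*}\le C\varsigma^2\eta^{1/\nu}=\frac{Cp}{n(\log n)^2}.\tag{S.10}$$

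We pass from $\mathbb P_-$ to $\mathbb P_+$ by changing the sign for one observation at a time. In one such step, let $\mathcal O$ denote the other $n-1$ observations. The joint law of $(\epsilon,\mathcal O)$ is the same before and after the step. Draw $\epsilon'$ from the posterior law of $\epsilon$ given $\mathcal O$, conditionally independently of $\epsilon$.

Suppose that $\mathcal O$ were drawn from $P_\circ^{\otimes(n-1)}$, with the same rule for generating $\epsilon'$. Then $\epsilon'$ would be independent of $\epsilon$, and Hoeffding's inequality would give $P(\epsilon^T\epsilon'>d/2)\le e^{-d/8}$. A change of measure, the Cauchy–Schwarz inequality and (S.10) therefore give
$$P(\epsilon^T\epsilon'>d/2)\le\exp\{Cp/(\log n)^2-d/16\}\le e^{-d/32}.\tag{S.11}$$

The conditional densities of $Y$ under $P_{+,\epsilon}$ and $P_{-,\epsilon}$ differ only for $y\ge u$. Their difference has the form
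$$F(z,y)=\phi(z)H(z/g,y),\qquad H(t+\pi,y)=-H(t,y).$$
The envelope $\bar H(y)=\sup_t|H(t,y)|$ satisfies $\int\bar H\le C$.

The function $H(\cdot,y)$ is smooth and $2\pi$-periodic, with mean zero. Hence $F(\cdot,y)$ contains only the frequencies $m/g$ and $m/g\pm1$ with $m\ne0$, and its Fourier coefficients are bounded by $\bar H(y)$. For standard normal $N$ and $\kappa^2\ge\varsigma^2/2$, it follows that
$$\sup_t|EF(t+\kappa N,y)|\le C\bar H(y)\sum_{m\ge1}e^{-m^2\varsigma^2/(16g^2)}\le C\bar H(y)e^{-(\log n)^2/16}.\tag{S.12}$$

Let $X$ be independent of $(\epsilon,\mathcal O,\epsilon')$. By the Cauchy–Schwarz inequality, the total variation distance in one step is at most
$$\int\Big[E\{F(X^T\beta_\epsilon,y)\,F(X^T\beta_{\epsilon'},y)\}\Big]^{1/2}dy.$$
If $\epsilon^T\epsilon'\le d/2$, the two Gaussian projections have correlation in $[0,1-\varsigma^2/2]$. The conditional variance of one given the other is then at least $\varsigma^2/2$, and (S.12) applies. Otherwise we bound each factor by $\bar H(y)$ and use (S.11). Summing over the $n$ steps gives
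$$\|\mathbb P_+-\mathbb P_-\|_{TV}\le Cn\big\{e^{-(\log n)^2/16}+e^{-d/32}\big\}^{1/2}\to0.$$
Since $\delta=\eta^s(\log n)^{-2s-1}$, this proves the lower bound involving $(p/n)^{s\nu/(2\nu+1)}$. ∎
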